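# Sharp Limits of Propensity Score Weighting for Conditional Quantile Treatment Effects: The Roles of Dimension Reduction and Affiliation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quantile treatment effect given a strict subset of the covariates. The propensity score is an $s$-smooth function of $q$ indices formed from $d$ covariates. Of these indices, $t$ are conditioning covariates and the others have unknown directions. We find the critical smoothness for reaching the rate available with a known propensity score, both for all estimators and for all estimators whose weights do not use the outcomes. The two thresholds differ. With one conditioning covariate and twice differentiable curves, they are $2q/5$ and $\min(q+t,\,2d/5)$. For the unconditional effect they are $q/2$ and $d/2$. Thus an unknown index structure lowers the threshold for weighting only when the effect is conditional, and the affiliation number $t$ affects only the threshold for weighting. Above that threshold, we construct weights that attain the variance of the fully nonparametric estimator for every affiliation.

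## 1 Introduction

A treatment can act differently at different outcome quantiles and in different subpopulations. Building on Hirano, Imbens and Ridder (2003), Firpo (2007) estimated quantile treatment effects by inverse propensity weighting. Abrevaya, Hsu and Lieli (2015) used the same device for the average effect given a subvector $X_1$ of the covariates.

Zhou, Guo and Zhu (2020), ZGZ below, combined these ideas in the conditional quantile treatment effect (CQTE). They compared parametric, nonparametric and multi-index estimators of the propensity score, and recommended the last as a remedy for the curse of dimensionality. They also found that the asymptotic variance depends on *affiliation*, that is, on whether the coordinates of $X_1$ are arguments of the propensity score, and they asked why. Their results concern particular kernel estimators at a fixed distribution, and take a root-$n$ estimator of the index as given.

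This leaves open what the index structure itself is worth, and whether affiliation limits what any method can do. Let $X_1$ have dimension $l$, and let the conditional distributions of the potential outcomes be $\gamma$-smooth in $x_1$. The oracle rate is $\delta_n=n^{-\gamma/(2\gamma+l)}$. Put

$$
s_0=\frac{q\gamma}{2\gamma+l},\qquad
s_*=\operatorname{median}\left\{\frac{q\gamma}{2\gamma+l},\ \ \gamma\min\Big(\frac{q}{2l-t},\frac{q+t}{2l}\Big),\ \ \frac{d\gamma}{2\gamma+l}\right\}. \tag{1}
$$

We prove the following.

1. Outcome-free weighting attains $\delta_n$ if $s>s_*$. If $s<s_*$ it cannot, however the index and the propensity score are estimated.
2. If $s>s_*$, weighting also attains the smallest variance in the ranking of ZGZ, for every $t$. No assumption on estimability of the index is needed.
3. Unrestricted estimators attain $\delta_n$ up to a logarithmic factor if $s>s_0$, and cannot if $s<s_0$. This threshold involves neither $d$ nor $t$.

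The closest minimax results are those of Robins et al. (2009) for average effects, and of Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026) for average effects given all covariates. They use ordinary Hölder classes with no unknown index. Our $s_0$ is the analogue of the elbow of Kennedy et al. Doubly robust methods for a subvector, such as that of Lee, Okui and Whang (2017), give sufficient conditions only.

Like Robins and Ritov (1997), we leave the outcome regression on the full covariate vector unrestricted. Wang and Shah (2024) use outcomes to debias weights under a sparse logistic propensity score. Guo and Rothenhäusler (2023) and Jin (2026) exhibit residual bias for particular matching schemes. Our lower bound covers all outcome-free weights, including negative ones.

Section 2 gives the estimator and the results, and Section 3 concludes. The proofs are in the supplement.

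## 2 Estimation procedures and asymptotic properties

### 2.1 Definition and preparation

We observe $n$ independent copies of $(X,D,Y)$, where $D\in\{0,1\}$, $Y=Y(D)$ and $X=(X_1,X_2)\in[0,1]^l\times[0,1]^{k-l}$. Write $p_1(x)=p(x)=P(D=1\mid X=x)$ and $p_0=1-p$.

Let $F_j(y\mid\cdot)$ denote a conditional distribution function of $Y(j)$. Fix an interior point $x_{10}$ and $\tau\in(0,1)$, and let $q_{j,\tau}$ be the $\tau$-quantile of $F_j(\cdot\mid x_{10})$. The target is $\Delta=q_{1,\tau}-q_{0,\tau}$.

The propensity score may depend on a known subvector $\tilde X=(V,Z)$. Here $V$ consists of $t$ coordinates of $X_1$, and $Z$ consists of $d-t$ coordinates of $X_2$. We suppose $0\le t\le l$ and $t<q\le d$.

Fix $s,\gamma>0$, $L_0\ge1$ and $0<c_0<\min(\tau,1-\tau)$. A function is *$s$-smooth* if its derivatives of order below $s$, and the Hölder seminorms of exponent $s-\lceil s\rceil+1$ of the highest of these, are bounded by $L_0$.

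- **Assumption 1 (ignorability).** $(Y(0),Y(1))\perp D\mid X$ and $c_0\le p\le1-c_0$.
- **Assumption 2 (covariates).** $X$ has a density $f$ with $c_0\le f\le1/c_0$.
- **Assumption 3 (structure).** $p(x)=\pi(v,B_0z)$. The function $\pi$ is unknown and $s$-smooth on $\mathbb R^q$. The $(q-t)\times(d-t)$ matrix $B_0$ is unknown and has orthonormal rows.
- **Assumption 4 (quantiles).** $Y(j)\in[0,2]$, and $x_1\mapsto F_j(y\mid x_1)$ is $\gamma$-smooth for every $y$. The density $f_j(y\mid x_1)$ is at most $1/c_0$, and $f_j(y\mid x_{10})\ge c_0$ when $|y-q_{j,\tau}|\le c_0$.

Call this model $\mathcal P$. The case $q=d$ is the nonparametric structure. We allow $l=0$, the unconditional problem, in which case the middle entry in (1) is $+\infty$.

An estimator *attains the rate* $r_n$ if $(\hat\Delta-\Delta)/r_n$ is asymptotically bounded in probability, uniformly over $\mathcal P$.

A quantity is *outcome-free* if it depends only on $(X_i,D_i)_{i\le n}$ and independent randomization. A **weighting estimator** is $\hat\Delta=\hat q_1-\hat q_0$, where

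$$
\hat q_j=\inf\{y:\hat F_j(y)\ge\tau\},\qquad \hat F_j(y)=\sum_{i:D_i=j}w_i\mathbb 1(Y_i\le y),
$$

and the real weights $w_i$ are outcome-free and sum to one in each nonempty arm.

This class contains local constant inverse propensity estimators with any estimated propensity score, as well as matching and balancing estimators. It also contains augmented estimators whose outcome regression is a linear smoother that reproduces constants and has outcome-free tuning.

### 2.2 An estimator of $1/p_j(X)$

For a bandwidth $h$, let $W=\{x:|x_1-x_{10}|_\infty\le h/2\}$ and $m=nh^l$. If $l=0$, take $h=1$ and let $W$ be the whole cube. Define $b_*$ and $b_n$ by

$$
n^2(h\vee b_*)^t\,b_*^{4s+q}=1,\qquad b_n=\max\{n^{-1/q},\ \min(b_*,n^{-1/d})\}. \tag{2}
$$

Let $b\asymp n^{c_1}b_n$ be a power of $1/4$, where $c_1>0$ is a small constant. Let $\mathcal B$ be a $b$-net, of polynomial size, of the matrices in Assumption 3. If $b_n=n^{-1/d}$, ignore the index: replace $q$ by $d$ in the construction and take $\mathcal B=\{I\}$.

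Let $H$ be the smallest power of two with $H\ge h\vee b$. Choose a cube $Q=v_0+[0,H]^t\subset[0,1]^t$ containing the $V$-projection of $W$, and put $S=Q\times[0,1]^{d-t}$.

For $B\in\mathcal B$ and $r\in\{b,2b,4b,\dots,1\}$, the *$r$-cells* are the preimages in $S$ of the grid cubes of side $r$ under $(v,z)\mapsto(v-v_0,Bz)$. The only $2$-cell is $S$. Every cell is convex. In this subsection, polynomials have degree below $s$.

If $b\le h$, let $\mathcal T$ be the identity. Otherwise let $\mathcal Tg(\cdot,z)$ be the $L^2(Q)$ projection of $g(\cdot,z)$ onto polynomials in $v$.

Split the data in half. Apply the following steps to each half, and use the result for the units in the other half. Within a half, reserve $\lfloor n/8\rfloor$ observations for Step 1. From the rest form $4L$ independent Poisson samples of mean size $n_1=n/(16L)$, where $L=2\lceil\log^2n\rceil+1$. In the exponentially unlikely event that the data run out, put $\hat a_j=2$.

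**Step 1 (pilot).** Consider all functions that, for some $B\in\mathcal B$, are polynomial in $\tilde x$ on each $\sqrt b$-cell. Restrict their coefficients to $b^s\mathbb Z\cap[-C,C]$, with $C$ large, and clip them to $[0,1]$. Let $e^\circ$ be the least squares fit to $D$ on $S$ from this finite class. Let $e$ be $\mathcal Te^\circ$ clipped to $[c_0,1-c_0]$.

**Step 2 (a fit with small bias).** Given $B$ and $\tilde x$, take the smallest scale $r_B(\tilde x)$ at which the cell $G$ containing $\tilde x$ has volume $|G|\ge(\log n)^5/n$. Using one Poisson sample, regress $D$ on polynomials in $\tilde X$ over $G$, and evaluate at $\tilde x$. Set the fit to zero unless its Gram matrix has eigenvalues in $[c_0/2,2/c_0]$. This matrix is normalized by $n_1|G|$ and uses a basis orthonormal for the uniform law on $G$.

**Step 3 (the index).** Arrange $3L$ samples in triples. In each triple, compute fits $p_B^{(1)},p_B^{(2)}$ from the first two samples. From the third compute

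$$
T_B=\frac1{n_1H^t}\sum_{\tilde X_i\in S}\{D_i-p_B^{(1)}(\tilde X_i)\}\{D_i-p_B^{(2)}(\tilde X_i)\}.
$$

Let $\hat B$ minimize $\max_{B'}\operatorname{median}(T_B-T_{B'})$, with the median taken over the triples.

**Step 4 (inversion).** Let $\tilde p$ be the average of the fits for $\hat B$ from the remaining $L$ samples. Put

$$
\hat a_1=\frac2e-\frac{\mathcal T\tilde p}{e^2},\qquad \hat a_0=\frac2{1-e}-\frac{1-\mathcal T\tilde p}{(1-e)^2}.
$$

Step 3 compares squared biases rather than prediction errors. It combines independent fits, as in Newey and Robins (2018), with a median-of-means tournament (Lugosi and Mendelson, 2020).

### 2.3 Estimation of $\Delta$

Let $K$ be a bounded probability density on $[-1/2,1/2]^l$. Let $\omega_i$ be the weights at $x_{10}$ of local polynomial regression on $X_{11},\dots,X_{1n}$, with kernel $K$, bandwidth $h$ and degree $\lceil\gamma\rceil-1$.

Divide $W$ into strata by a grid of mesh $1/\lceil\log n\rceil$ in $x_2$. Let $\tilde F_j(y,x)$ be the empirical distribution function of arm $j$ in the stratum of $x$. Define

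$$
\hat F_j(y)=\sum_{X_i\in W}\omega_i\Big[\tilde F_j(y,X_i)+\mathbb 1(D_i=j)\,\hat a_j(X_i)\{\mathbb 1(Y_i\le y)-\tilde F_j(y,X_i)\}\Big]. \tag{3}
$$

Use equal weights if this is undefined. Formula (3) is linear in the outcome indicators, has outcome-free coefficients, and equals one at $y=\infty$. It therefore defines a weighting estimator.

### 2.4 Asymptotic properties

**Theorem 2.1 (the threshold for weighting).** *Under Assumptions 1–4:*

1. *If $s>s_*$, estimator (3) with $h=n^{-1/(2\gamma+l)}$ attains the rate $\delta_n$. (For $l=0$, keep $h=1$.)*
2. *If $s<s_*$, no weighting estimator attains the rate $\delta_n(\log n)^A$, for any $A\ge0$.*

For the limit law, write $f_j=f_j(q_{j,\tau}\mid x_{10})$ and $G_j=F_j(q_{j,\tau}\mid X)$, and put

$$
\sigma_*^2=E\left[\Big(\frac{G_1-\tau}{f_1}-\frac{G_0-\tau}{f_0}\Big)^2+\sum_{j=0}^1\frac{G_j(1-G_j)}{p_j(X)f_j^2}\ \Big|\ X_1=x_{10}\right].
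$$

This is the variance factor of the nonparametric estimator in Corollary 2.1 of ZGZ, the smallest in their ranking.

**Theorem 2.2 (the variance).** *Let $l\ge1$ and $s>s_*$. Fix a law in $\mathcal P$ for which $f(x)$ and $F_j(y\mid x)$ are continuous and $f_j(\cdot\mid x_{10})$ is continuous at $q_{j,\tau}$. If $h=n^{-1/(2\gamma+l)+o(1)}$ and $nh^{2\gamma+l}\to0$, estimator (3) satisfies*

$$
\sqrt{nh^l}\,(\hat\Delta-\Delta)\ \xrightarrow{\ \mathcal D\ }\ N\Big(0,\ \frac{\|K^*\|_2^2\,\sigma_*^2}{f_{X_1}(x_{10})}\Big).
$$

*Here $K^*$ is the equivalent kernel of the local polynomial fit. It equals $K$ if $K$ is symmetric and $\gamma\le2$.*

**Theorem 2.3 (the threshold for all estimators).** *Under Assumptions 1–4:*

1. *If $s>s_0$, some estimator attains the rate $\delta_n(\log n)^C$ for a constant $C$.*
2. *If $s<s_0$, no estimator attains the rate $\delta_n(\log n)^A$, for any $A\ge0$.*

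### 2.5 Further studies of the propensity score structure

#### 2.5.1 The role of dimension reduction

Substitution in (1) gives the following.

**Corollary 2.1.** *If $q<d$ and $l<2\gamma$, then $s_0<s_*$. Between these values, every weighting estimator has a suboptimal rate. Three special cases of (1) are:*

| Problem | All estimators, $s_0$ | Weighting, $s_*$ |
|---|---|---|
| Unconditional, $l=0$ | $q/2$ | $d/2$ |
| $l=1$, $\gamma=2$ | $2q/5$ | $\min(q+t,\ 2d/5)$ |
| Nonparametric, $q=d$ | $d\gamma/(2\gamma+l)$ | $d\gamma/(2\gamma+l)$ |

**Remark 2.1.** For the unconditional effect, weighting has the same threshold with a single unknown index as with no structure. For $l\ge1$, its threshold stays bounded as $d$ grows. With twelve covariates and one index, weighting needs $s\ge6$ for the unconditional effect, whereas $s>1$ suffices for a twice differentiable CQTE curve. This supports the recommendation of ZGZ, for a reason specific to conditional effects.

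#### 2.5.2 The effect of affiliation

**Remark 2.2.** An oscillation of the propensity score with wavelength $b$ and height $b^s$ can cause a bias of order $b^s$. Weights of oracle-order variance fail to correct it in two situations.

- It is finer than the sample spacing in the index space, so $b\ll n^{-1/q}$.
- It is finer than the ambient spacing and its direction cannot be detected, so $b\ll\min(n^{-1/d},b_*)$.

The scale $b_*$ is a localized form of the nonparametric detection boundary (Ingster and Suslina, 2003). Each affiliated coordinate allows the oscillation to be confined near the window. It then causes the same bias, while fewer observations reveal it.

**Remark 2.3.** The same count accounts for the variance phenomenon in ZGZ. Noise in the fitted propensity score contributes a variance of order at most $1/(nH^t)$; see (S.5). This can be comparable to $1/(nh^l)$ only if $t=l$. The strata in (3) supply the variance reduction for every $t$.

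## 3 Conclusion

The smoothness needed for oracle-rate estimation of the CQTE, up to logarithms, depends on the propensity structure only through the number of indices. Dependence on ambient dimension and affiliation is the cost of choosing weights without the outcomes, and (1) gives that cost exactly.

Several questions remain. We do not decide the boundary cases $s=s_0$ and $s=s_*$, or whether the logarithm in Theorem 2.3 can be removed. Assumption 3 excludes indices that involve unaffiliated coordinates of $X_1$. The local linear check-loss estimator of ZGZ is not literally a weighting estimator in our sense, although its local constant version is. Finally, our procedures use the smoothness indices and are designed to establish attainability; we make no claim about their performance in small samples.

# Supplement

## S.1 Notation

Positive constants $c,C$ depend only on fixed parameters and may change between occurrences. We write $u\lessapprox u'$ if $u\le C(\log n)^Cu'$. All statements are for large $n$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$.

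Let $\mu$ be the uniform probability measure on $S$. The measure $P_S=H^{-t}P(\tilde X\in\cdot\cap S)$ lies between $c_0\mu$ and $\mu/c_0$. Put

$$
\bar n=nH^t\ge m,\qquad N_r=r^{-(q-t)}(1\vee H/r)^t .
$$

There are at most $CN_r$ cells at scale $r$, and $N_b/\bar n=1/(nb^q)$.

We use four standard facts.

**(F1)** Let $\mathsf M$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $\varsigma$. Then $E\|\mathsf M\|\le2\|E\mathsf M\|+\varsigma\log N$. If $E\mathsf M\succeq cI$, then $P(\mathsf M\not\succeq cI/2)\le Ne^{-c/(8\varsigma)}$ (Tropp, 2015, Theorem 5.1.1).

**(F2)** A convex $1$-Lipschitz function of independent signs exceeds its mean by $u$ with probability at most $Ce^{-cu^2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

**(F3)** On any convex body $G\subset\mathbb R^d$, polynomials $g$ of bounded degree satisfy $\sup_Gg^2\le C|G|^{-1}\int_Gg^2$. By John's theorem we may assume that $G$ lies between concentric balls of radii $1$ and $d$, and the claim is then equivalence of norms.

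**(F4)** For independent $Y_i$ and an interval $J=(y_0,y_1]$, symmetrization and Doob's inequality give

$$
E\sup_{y\in J}\Big|\sum_iw_i\{\mathbb 1(y_0<Y_i\le y)-P(y_0<Y_i\le y)\}\Big|\le4\Big\{\sum_iw_i^2P(Y_i\in J)\Big\}^{1/2}.
$$

## S.2 Proofs

### S.2.1 Preliminary of the proofs

**Exponents.** Let $l\ge1$ and $h=n^{-1/(2\gamma+l)+o(1)}$. Then $m^{-1/(2s)}=h^{\gamma/s}n^{o(1)}$. This exceeds $n^{-1/q}$ by a power of $n$ exactly when $s>s_0$, and similarly with $d$ in place of $q$. By (2), it exceeds $b_*$ by a power of $n$ exactly when

$$
2l>q\gamma/s+t\min(1,\gamma/s),
$$

which says that $s$ exceeds the middle entry of (1). The reverse strict inequalities give the reverse comparisons. Hence

$$
s>s_*\ \Rightarrow\ mb_n^{2s}\le n^{-c},\qquad s<s_*\ \Rightarrow\ mb_n^{2s}\ge n^{c}. \tag{S.1}
$$

The same holds with $(s_0,n^{-1/q})$ in place of $(s_*,b_n)$. These conclusions also hold for $l=0$, where $nb_*^{2s}=n^{q/(4s+q)}$.

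For the rest of this subsection, let $b$ be any power of $1/4$ such that

$$
nb^q\ge n^c,\qquad mb^{2s}\le n^{-c}. \tag{S.2}
$$

**Approximation.** Let $B^*\in\mathcal B$ be within $b$ of $B_0$. The image of any $r$-cell of $B^*$ under $(v,z)\mapsto(v,B_0z)$ has diameter at most $Cr$. By Taylor's theorem, $p$ is within $Cr^s$ on that cell of a polynomial in $\tilde x$ with bounded coefficients. This also holds, with $B^*=I$, when the index is ignored.

For $b\le r\le2$,

$$
r^{2s}N_r/\bar n\le C(b^{2s}+1/\bar n). \tag{S.3}
$$

Indeed, the left side is a monomial on $[b,H]$ and on $[H,2]$. Its values at $b,H,2$ are $b^{2s-q}/n$, $H^{2s-q}/n$ and $C/\bar n$, and $H^{2s-q}\le b^{2s-q}\vee1$.

The density bounds, (F3) and Taylor's theorem give

$$
h^{-l}\int_W|\mathcal Tg|^\kappa\,dP\le C\int|g|^\kappa\,d\mu\quad(\kappa=1,2),\qquad \sup_S|\mathcal Tp-p|\le Cb^s. \tag{S.4}
$$

The operator $\mathcal T$ is also bounded in the supremum norm.

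**The pilot.** The class in Step 1 has log-cardinality at most $CN_{\sqrt b}\log n$, and it contains a function within $Cb^{s/2}$ of $p$. Apply Bernstein's inequality to the excess squared losses and take a union bound. With probability $1-O(1/n)$,

$$
\int(e^\circ-p)^2d\mu\lessapprox b^s+N_{\sqrt b}/\bar n .
$$

Since $N_{\sqrt b}^2\le N_b$, the last term is at most $(m\,nb^q)^{-1/2}$. Thus (S.2) and (S.4) yield, on the same event,

$$
h^{-l}\int_W(e-p)^2dP\le n^{-c}m^{-1/2}. \tag{P}
$$

This controls the remainder in the identity

$$
\frac1p=\frac2e-\frac p{e^2}+\frac{(p-e)^2}{pe^2}, \tag{I}
$$

and in its analogue for $1-p$.

### S.2.2 Proofs of Theorem 2.1(1) and Theorem 2.2

By (S.1), the choice of $b$ in Section 2.2 satisfies (S.2) if $c_1$ is small.

**Lemma S.1.** *We have $|\hat a_j|\le C$ on $W$. If $|\varphi(X,Y)|\le\mathbb 1_W(X)$ and $\bar\varphi=E(\varphi\mid X,D=j)$, then, uniformly in $\varphi$ and over $\mathcal P$,*

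$$
E\Big\{\frac1m\sum_{D_i=j}\Big(\hat a_j-\frac1{p_j}\Big)(X_i)\,\varphi(X_i,Y_i)\Big\}^2\le\frac Cm\{\|\bar\varphi\|_\infty^2+o(1)\}.
$$

*Proof.* **(a) One fit.** By (F3), the orthonormal basis on a cell $G$ used in Step 2 is bounded by $C$. The Gram condition fails with probability at most $Ce^{-cn_1|G|}\le e^{-c\log^2n}$. The fit is always bounded by $C$, and hence so is $\hat a_j$.

On the Gram event, the coefficients are Lipschitz functions of empirical moments whose variances are $O(1/(n_1|G|))$. The fit therefore has variance at most $C/(n_1|G|)$.

Write the fit as $\bar p_B+\xi$, where $\bar p_B$ is its mean, and let $E_r=\{r_B=r\}$. At a fixed scale, fits on different cells are independent because the sample is Poisson. Cauchy–Schwarz within cells and Minkowski's inequality over scales give

$$
E\Big(\int g\xi\,d\mu\Big)^2\le\frac C{n_1H^t}\Big(\sum_r\|g\mathbb 1_{E_r}\|_{L^2(\mu)}\Big)^2,\qquad E\int\xi^2d\mu\le\frac{CN_b}{n_1H^t}. \tag{S.5}
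$$

For $r>b$, the set $E_r$ is covered by $(r/2)$-cells of volume below $(\log n)^5/n$. Therefore

$$
\mu(E_r)\lessapprox N_r/\bar n\le n^{-c}\quad(r>b),\qquad \sum_r\mu(E_r)^{1/2}\le C. \tag{S.6}
$$

Let $R_B=\int(p-\bar p_B)^2dP_S$. Least squares reproduces polynomials, and the Gram event depends only on covariates. Hence $|p-\bar p_{B^*}|\le Cr^s$ on $E_r$. By (S.3) and (S.6),

$$
R_{B^*}\lessapprox b^{2s}+1/\bar n .
$$

**(b) Selection.** We claim that $R_{\hat B}\lessapprox b^{2s}$ with probability $1-O(1/n)$.

If the index is ignored, all $b$-cells are cubes of volume $b^d\ge n^{c-1}$. Then $r_B=b$ almost everywhere, and the claim is immediate.

Otherwise $b\ge b_*$, so

$$
1/\bar n\le\sqrt{N_b}/\bar n=(n^2H^tb^q)^{-1/2}\le b^{2s}.
$$

Let $T_0$ be the statistic in Step 3 with both fits replaced by $p$, and write $\beta_B=p-\bar p_B$. Given the two fits, $T_B-T_0$ has mean $\int(\beta_B-\xi_1)(\beta_B-\xi_2)dP_S$. Its conditional variance is at most

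$$
\frac C{n_1H^t}\int\{(\beta_B-\xi_1)^2+(\beta_B-\xi_2)^2\}\,d\mu .
$$

Apply (S.5), conditioning on $\xi_2$ for the term $\int\xi_1\xi_2\,dP_S$. Since there are $O(\log n)$ scales,

$$
E(T_B-T_0)=R_B,\qquad \operatorname{Var}(T_B-T_0)\lessapprox R_B/\bar n+N_b/\bar n^2 .
$$

By Chebyshev's inequality, with probability at least $0.9$,

$$
|T_B-T_0-R_B|\le R_B/2+\zeta,\qquad\text{where }\zeta\lessapprox b^{2s}.
$$

By Hoeffding's inequality, with probability $1-O(1/n)$, every $B$ satisfies this bound in more than three quarters of the triples. Each median of $T_B-T_{B'}$ is then within $(R_B+R_{B'})/2+2\zeta$ of $R_B-R_{B'}$. The definition of $\hat B$ gives

$$
\tfrac12R_{\hat B}-\tfrac32R_{B^*}-2\zeta\le\tfrac32R_{B^*}+2\zeta,
$$

which proves the claim.

**(c) Conclusion.** Take $j=1$; the other arm is identical. Condition on $e$ and $\hat B$ satisfying (P) and (b). Write $\tilde p=\bar p_{\hat B}+\tilde\xi$. As an average of $L$ independent copies, $\tilde\xi$ satisfies (S.5) with $\bar n$ in place of $n_1H^t$. By (I),

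$$
\hat a_1-\frac1p=-\frac{\mathcal T\tilde\xi}{e^2}-\frac{\mathcal T\bar p_{\hat B}-p}{e^2}-\frac{(p-e)^2}{pe^2}.
$$

The last two terms are bounded and have norm $o(m^{-1/2})$ in $L^1(h^{-l}P|_W)$. The first has expected squared $L^2$ norm $O(1/(nb^q))=o(1)$.

For bounded $g$, (S.4) shows that $h^{-l}\int_Wg\,e^{-2}\mathcal T\tilde\xi\,dP=\int g^*\tilde\xi\,d\mu$, where $\|g^*\|_\infty\le C\|g\|_\infty$. We can now use (S.5) and (S.6). Including the exceptional event of probability $O(1/n)$, we obtain

$$
E\Big\{h^{-l}\int_Wg\,(\hat a_1-1/p)\,dP\Big\}^2\le\frac{C\|g\|_\infty^2}m,\qquad E\,h^{-l}\int_W(\hat a_1-1/p)^2dP\to0 .
$$

For each half of the sum in the lemma, condition on the other half. The first bound, with $g=p\bar\varphi$, controls its conditional mean. The second controls its conditional variance. $\square$

**Expansion of $\hat F_j$.** Let $\bar F_j(y,x)$ be the probability that $Y\le y$, given $D=j$ and the stratum of $x$. For each unit $i$ and each stratum $\mathcal S$, put

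$$
\psi_{ji}(y)=\frac{\mathbb 1(D_i=j)}{p_j(X_i)}\{\mathbb 1(Y_i\le y)-\bar F_j(y,X_i)\}+\bar F_j(y,X_i)-F_j(y\mid X_{1i}),
$$

$$
\rho_{\mathcal S}=\sum_{X_i\in\mathcal S}\omega_i\{1-\mathbb 1(D_i=j)\hat a_j(X_i)\}.
$$

Then $E\{\psi_{ji}(y)\mid X_{1i}\}=0$, and

$$
\begin{aligned}
\hat F_j(y)={}&\sum_i\omega_iF_j(y\mid X_{1i})+\sum_i\omega_i\psi_{ji}(y)\\
&+\sum_{D_i=j}\omega_i(\hat a_j-1/p_j)(X_i)\{\mathbb 1(Y_i\le y)-\bar F_j(y,X_i)\}
+\sum_{\mathcal S}\rho_{\mathcal S}(\tilde F_j-\bar F_j)(y,\mathcal S).
\end{aligned}\tag{S.7}
$$

The local polynomial weights have the form $\omega_i=m^{-1}\hat c^\top k(X_{1i})$. Here $k$ is a bounded deterministic vector function supported on the window, and $|\hat c|\le C$ with probability tending to one. We may thus apply Lemma S.1 to each coordinate of $k$.

There are $\lessapprox1$ strata, and $m\ge n^c$. Use Lemma S.1 and the Chebyshev, Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities. With probability tending uniformly to one:

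- $|\hat c|\le C$ and the window contains at most $Cm$ units;
- each arm of each stratum contains at least $m/(\log n)^C$ units;
- $\max_{\mathcal S}|\rho_{\mathcal S}|\le m^{-1/3}$ and $\sup|\tilde F_j-\bar F_j|\le m^{-1/3}$.

Call this event $\mathcal E$. On $\mathcal E$, the weights of (3) satisfy $|w_i|\le C\mathbb 1_W(X_i)/m$. The first term of (S.7) is $F_j(y\mid x_{10})+O(h^\gamma)$, with no error if $l=0$. The last is $o(m^{-1/2})$. Lemma S.1 therefore gives

$$
\sup_yE\big[\mathbb 1_{\mathcal E}\{\hat F_j(y)-F_j(y\mid x_{10})\}^2\big]\le C/m. \tag{S.8}
$$

**Inversion.** Fix $\epsilon>0$, and let $y_\nu=q_{j,\tau}+\nu\epsilon/\sqrt m$ be a grid covering $[0,2]$. With probability tending to one, each grid interval contains at most $C\epsilon\sqrt m$ outcomes of window units. Then $\hat F_j$ oscillates by at most $C\epsilon/\sqrt m$ on each interval.

Take $\epsilon=1$. Assumption 4 gives $|F_j(y_\nu\mid x_{10})-\tau|\ge c|\nu|/\sqrt m$. By (S.8), the probability that the estimation error exceeds half this gap for some $|\nu|\ge A$ is at most $C\sum_{\nu\ge A}\nu^{-2}+o(1)$. Hence $\hat q_j-q_{j,\tau}=O_P(m^{-1/2})$ uniformly. This proves Theorem 2.1(1).

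Under the conditions of Theorem 2.2, $h^\gamma=o(m^{-1/2})$, and $\bar F_j(y,x)-F_j(y\mid x)\to0$ uniformly on $W$. By Lemma S.1, the third term of (S.7) is $o_P(m^{-1/2})$ at each $y_\nu$. For fixed $\nu$, a variance calculation gives

$$
\sum_i\omega_i\{\psi_{ji}(y_\nu)-\psi_{ji}(q_{j,\tau})\}=o_P(m^{-1/2}).
$$

Since $\epsilon$ is arbitrary, uniformly for bounded $u$,

$$
\hat F_j(q_{j,\tau}+u/\sqrt m)=\tau+\sum_i\omega_i\psi_{ji}(q_{j,\tau})+f_ju/\sqrt m+o_P(m^{-1/2}).
$$

Thus $\hat q_j-q_{j,\tau}=-f_j^{-1}\sum_i\omega_i\psi_{ji}(q_{j,\tau})+o_P(m^{-1/2})$.

The conditional variance of $\psi_{1i}(q_{1,\tau})/f_1-\psi_{0i}(q_{0,\tau})/f_0$ given $X_{1i}$ tends to $\sigma_*^2$ uniformly on the window. Also $m\sum_i\omega_i^2\to\|K^*\|_2^2/f_{X_1}(x_{10})$ in probability. Lindeberg's theorem, conditionally on the $X_{1i}$, proves Theorem 2.2. $\square$

### S.2.3 Proof of Theorem 2.1(2)

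In both lower bounds, $X$ is uniform. Fix $A\ge0$ and set

$$
h=n^{-1/(2\gamma+l)}(\log n)^{(A+2)/\gamma},\qquad a=\delta_n(\log n)^{A+1},
$$

keeping $h=1$ if $l=0$. Then $ma^2\lessapprox1$.

Let $\chi(x_1)\in[0,1]$ be a fixed smooth cutoff rescaled to the window, with $\chi(x_{10})=1$. If $l=0$, take $\chi=1$. For $l\ge1$ we have $a=o(h^\gamma)$, so the $\gamma$-Hölder norm of $a\chi$ tends to zero.

**A system of ridge functions.** Choose smooth functions $\phi_0,\phi_1$ supported in $[0,1]$ such that $\sum_{i\in\mathbb Z}\phi_1^2(u-i/2)=1$, and such that $\phi_2=\phi_0^{(d)}$ is nonzero and bounded by one. Put

$$
\phi(u)=\phi_1(u_1)\cdots\phi_1(u_{q-1})\phi_2(u_q).
$$

Let $x^\circ$ be the last $d-q$ coordinates of $\tilde x$. For $\theta\in[0,1/(4d)]^{d-q}$, define

$$
U_\theta(x)=(\tilde x_1,\dots,\tilde x_{q-1},\ \tilde x_q+\theta^\top x^\circ).
$$

Since $t<q$, the coordinate $\tilde x_q$ belongs to $X_2$.

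For small $b$, choose at least $1/(2b)$ integers $r$ with $[rb,(r+1)b]\subset[1/4,1]$, their number being a multiple of $2^{q-1}$. Assign them shifts $o_r\in\{0,1/2\}^{q-1}$, using every shift equally often.

Let $\mathcal I$ consist of the points $\nu=(i+o_r,r)$, with $i\in\mathbb Z^{q-1}$, for which $b(i+o_r+[0,1]^{q-1})$ meets the projection of $W$ on the first $q-1$ coordinates of $\tilde x$. Then $|\mathcal I|\le C(h\vee b)^tb^{-q}$. Define

$$
\phi_{\theta\nu}(x)=\phi(U_\theta(x)/b-\nu),\qquad \Pi_\theta(x,x')=\sum_{\nu\in\mathcal I}\phi_{\theta\nu}(x)\phi_{\theta\nu}(x').
$$

For fixed $\theta$, the supports of the $\phi_{\theta\nu}$ have disjoint interiors and probability at most $b^q$. For $x\in W$, the choice of shifts gives

$$
\int_0^1\phi_{\theta\nu}(x)\,d\tilde x_q=0,\qquad \int_0^1\Pi_\theta(x,x)\,d\tilde x_q=\bar\kappa, \tag{S.9}
$$

where $\bar\kappa\ge c$ depends on neither $x$ nor $\theta$.

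Different directions are almost orthogonal. If $\theta$ ranges over a subset of $b\mathbb Z^{d-q}$, then

$$
\int\Big(\sum_{\theta,\nu}c_{\theta\nu}\phi_{\theta\nu}\Big)^2dx\le Cb^q\sum_{\theta,\nu}c_{\theta\nu}^2. \tag{S.10}
$$

To prove this, let $g_\theta(u)=\sum_\nu c_{\theta\nu}\phi(u/b-\nu)$. Bound the indicator of the cube by $Ce^{-|x^\circ|^2/2}$ and apply Plancherel's theorem in the first $q$ coordinates. The left side is at most

$$
C\sum_{\theta,\theta'}\int|\hat g_\theta||\hat g_{\theta'}|\,e^{-\omega_q^2|\theta-\theta'|^2/2}d\omega
\le C\sum_\theta\int|\hat g_\theta|^2(1+|b\omega_q|^{-2d})\,d\omega .
$$

Now $|b\omega_q|^{-d}|\hat g_\theta|$ is the modulus of the Fourier transform of the same sum with $\phi_0$ in place of $\phi_2$. Disjointness of the supports gives (S.10).

The next lemma constructs a function with conditional mean zero whose weighted average over the treated units behaves like that of the constant one.

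**Lemma S.2.** *Suppose $mb_n^{2s}\ge n^c$. There is a prior on pairs $(p,\Gamma)$ such that $p$ satisfies Assumption 3, $\sup|p-1/2|\to0$, and*

$$
E\{\Gamma(X)\mid X_1\}=0,\qquad \sup|\Gamma|\lessapprox b_n^{-s}.
$$

*For every outcome-free vector $\alpha$ supported on treated units in $W$ with $|\alpha|\le a$,*

$$
\sum_i\alpha_i\{\Gamma(X_i)-1\}\to0
$$

*in probability under the joint law of prior and data.*

*Proof.* **(a) The prior.** Let $\Lambda$ be a sufficiently large power of $\log n$. Put $b=b_n/\Lambda$ and $\eta=cb^s/\log n$, with $c$ small. Then $m\eta^2$ exceeds a positive power of $n$.

*Case I: $\Lambda nb^q\le1$.* Take $\Theta=\{0\}$.

*Case II: $\Lambda nb^q>1$.* Then $b_n>n^{-1/q}$, so $q<d$ and $b_n=\min(b_*,n^{-1/d})$. Consequently

$$
nb^d\le\Lambda^{-d},\qquad n^2(h\vee b)^tb^{4s+q}\le\Lambda^{-1},\qquad nb^{q+2s}\le b^{1/2}. \tag{S.11}
$$

The third bound follows from the second and $t<q$. Take

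$$
M_1=\lceil(\Lambda nb^q)^{1/(d-q)}\rceil,\qquad \Theta=b\{0,\dots,M_1-1\}^{d-q},\qquad M=|\Theta|.
$$

By (S.11), $\Theta\subset[0,1/(4d)]^{d-q}$, and

$$
nb^q/M\le\Lambda^{-1},\qquad M\le2^d\Lambda nb^q\le n^{-c}m. \tag{S.12}
$$

In both cases $\eta^2(1+nb^q)\le n^{-c}$.

Draw $\theta$ uniformly from $\Theta$. Let $\lambda_\nu$ be independent standard normal variables clipped at $\pm\log n$. Set

$$
p=\frac12\Big(1+\eta\sum_\nu\lambda_\nu\phi_{\theta\nu}\Big).
$$

Since $|\eta\lambda_\nu|\le cb^s$, Assumption 3 holds after normalizing the last index.

Put $\bar Q_\nu=n\int\phi_{\theta\nu}^2$. Let $\Gamma=0$ outside $W$, and on $W$ define

$$
\Gamma(x)=1+\frac1{\bar\kappa}\Big\{\frac1\eta\sum_\nu(1+\eta^2\bar Q_\nu)\lambda_\nu\phi_{\theta\nu}(x)-\Pi_\theta(x,x)\Big\}.
$$

Its conditional mean is zero by (S.9), and the bound on its supremum is immediate.

**(b) The posterior given $\theta$.** Write

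$$
\varepsilon_i=2D_i-1,\qquad J_\nu=\sum_i\varepsilon_i\phi_{\theta\nu}(X_i),\qquad Q_\nu=\sum_i\phi_{\theta\nu}^2(X_i).
$$

Given $\theta$ and the data, the $\lambda_\nu$ are independent, with likelihoods

$$
\mathcal L_\nu(\lambda)=\prod_i\{1+\eta\lambda\varepsilon_i\phi_{\theta\nu}(X_i)\}.
$$

Bernstein's inequality shows that, with probability tending to one,

$$
|J_\nu|+|Q_\nu-\bar Q_\nu|\le C(\log n)\sqrt{1+nb^q}\quad\text{for all }\nu .
$$

On this event, $|\log\mathcal L_\nu|\le1$ on $[-\log n,\log n]$. Each posterior is then at most $e^2$ times its prior. In particular, posterior second moments are bounded, and clipping has posterior probability at most $e^{-c\log^2n}$.

Gaussian integration by parts equates the posterior mean of the unclipped variable with that of $(\log\mathcal L_\nu)'(\lambda_\nu)\mathbb 1(|\lambda_\nu|<\log n)$. Moreover,

$$
(\log\mathcal L_\nu)'(\lambda)=\eta J_\nu-\eta^2\lambda Q_\nu+O(\eta^3\lambda^2Q_\nu).
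$$

Both $\eta^2Q_\nu$ and $\eta|Q_\nu-\bar Q_\nu|$ are $O(n^{-c})$. Therefore

$$
\eta^{-1}(1+\eta^2\bar Q_\nu)\,E(\lambda_\nu\mid\theta,\text{data})=J_\nu+O(n^{-c}).
$$

Identify $\Pi_\theta$ with the matrix $(\Pi_\theta(X_i,X_{i'}))$. Since $\varepsilon_i=1$ wherever $\alpha_i\ne0$, the diagonal terms cancel, and the posterior mean of $\bar\kappa\sum_i\alpha_i\{\Gamma(X_i)-1\}$ is

$$
R_\theta+O\Big(n^{-c}\sum_i|\alpha_i|\Big),\qquad R_\theta=\sum_i\alpha_i\sum_{i'\ne i}\Pi_\theta(X_i,X_{i'})\varepsilon_{i'} .
$$

Its posterior variance is at most $C\eta^{-2}\alpha^\top\Pi_\theta\alpha$.

We have $\sum_i|\alpha_i|=O_P(a\sqrt m)$, $ma^2\lessapprox1$ and $a^2/\eta^2\le n^{-c}$. It therefore suffices to prove

$$
R_\theta=o_P(1),\qquad \alpha^\top\Pi_\theta\alpha=O_P(a^2\log n). \tag{S.13}
$$

**(c) Case I.** Let $n_i$ count the other units in the same support as unit $i$. Then $E(n_i^2\mid X_i)\le2/\Lambda$. Thus

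$$
|R_\theta|\le a\Big(\sum_{X_i\in W}n_i^2\Big)^{1/2}=O_P(a\sqrt{m/\Lambda})=o_P(1).
$$

The largest number of units in one support is $O_P(\log n)$, and this number bounds $\|\Pi_\theta\|$. So (S.13) holds.

**(d) Case II.** Let $P_0$ be the law of the $(X_i,D_i)$ when $p=1/2$. Fix $\theta$, and let $\lambda'$ be an independent copy of $\lambda$. The chi-squared divergence of the mixture over $\lambda$ from $P_0$ is

$$
E\Big(1+\eta^2\sum_\nu\lambda_\nu\lambda'_\nu\int\phi_{\theta\nu}^2\Big)^n-1\le\exp(C|\mathcal I|n^2b^{4s+2q})-1=o(1),
$$

by Hoeffding's lemma and (S.11). We may therefore prove (S.13) with $\theta$ independent of data drawn from $P_0$.

Put $\bar\Pi=M^{-1}\sum_\theta\Pi_\theta$. This is the Gram matrix of the independent vectors $M^{-1/2}(\phi_{\theta\nu}(X_i))_{\theta,\nu}$, which have norm at most one. By (F1), (S.10) and (S.12), $E\|\bar\Pi\|\le C\log n$. Averaging over $\theta$ proves the second part of (S.13).

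For $\sigma\in\{\pm1\}^\Theta$, obtain $\Pi^\sigma$ from $M^{-1}\sum_\theta\sigma_\theta\Pi_\theta$ by setting the diagonal to zero and keeping only rows with $X_i\in W$. Each $\Pi_\theta$ is positive semidefinite, so $\|\Pi^\sigma\|\le\|\bar\Pi\|+1$. Furthermore,

$$
M^{-1}\sum_\theta|R_\theta|\le a\max_\sigma|\Pi^\sigma\varepsilon|.
$$

Under $P_0$, the $\varepsilon_i$ are independent signs. By (F2) and a union bound over the $2^M$ choices of $\sigma$,

$$
E\big(\max_\sigma|\Pi^\sigma\varepsilon|\ \big|\ (X_i)_{i\le n}\big)\le\max_\sigma\|\Pi^\sigma\|_F+C\sqrt M(\|\bar\Pi\|+1). \tag{S.14}
$$

To bound the Frobenius norm, put $k_{ii'}=M^{-1/2}(\Pi_\theta(X_i,X_{i'}))_{\theta\in\Theta}$. Then

$$
\max_\sigma\|\Pi^\sigma\|_F^2\le\sum_{X_i\in W}\Big\|\sum_{i'\ne i}k_{ii'}k_{ii'}^\top\Big\|.
$$

Condition on $X_i$, and fix $\varsigma\in(0,1)$. By (S.10), $\|Ek_{ii'}k_{ii'}^\top\|\le Cb^q/M$. By (F1), the terms with $|k_{ii'}|^2\le\varsigma$ contribute at most $C/\Lambda+\varsigma\log M$ to the expected norm.

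For the other terms, let $\varrho=|X_i^\circ-X_{i'}^\circ|_\infty$. A nonzero $\Pi_\theta(X_i,X_{i'})$ requires the last indices of the two units to differ by at most $b$. Vary the coordinate of $\theta$ at which $\varrho$ is attained. At most $1+2/\varrho$ of its $M_1$ values meet this requirement, so

$$
|k_{ii'}|^2\le3/(M_1\varrho).
$$

Hence $|k_{ii'}|^2>\varsigma$ implies $\varrho<3/(M_1\varsigma)$. Also $E(|k_{ii'}|^2\mid X_i,X_{i'}^\circ)\le b^q$. These terms therefore contribute at most

$$
nb^q\{6/(M_1\varsigma)\}^{d-q}\le C\Lambda^{-1}\varsigma^{-d}.
$$

Take $\varsigma=\Lambda^{-1/(d+1)}$. From (S.12) and (S.14),

$$
E|R_\theta|\le Ca\sqrt m\,\big\{(\Lambda^{-1/(d+1)}\log n)^{1/2}+n^{-c}\big\}.
$$

This tends to zero for our choice of $\Lambda$, which proves (S.13). $\square$

**Completion of the proof.** If $s<s_*$, Lemma S.2 applies by (S.1). Let $g=a(\chi\Gamma+1-\chi)$, so that $\sup|g|\to0$. Generate $Y(1)$, independently of $D$ given $X$, from

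$$
F_1(y\mid x)=y+g(x)\min(y,1-y),\qquad 0\le y\le1. \tag{S.15}
$$

Then $F_1(y\mid x_1)=y+a\{1-\chi(x_1)\}\min(y,1-y)$. Assumption 4 holds for this arm, and $q_{1,\tau}=\tau$.

Consider any weighting estimator. Let $w$ be its vector of treated weights, and put $\beta=\sum_{D_i=1}w_ig(X_i)$. Since these weights sum to one,

$$
\beta=a\Big[1+\sum_{D_i=1}w_i\chi(X_{1i})\{\Gamma(X_i)-1\}\Big].
$$

Apply Lemma S.2 with $\alpha_i=D_iw_i\chi(X_{1i})\mathbb 1(|w|\le a)$. It shows that $\Xi=|\beta|+|w|\ge a/2$ with probability tending to one.

Condition on everything except the outcomes, and suppose $\Xi\ge a/2$. The variable $\hat F_1(\tau)-\tau$ has mean $\beta\min(\tau,1-\tau)$, variance of order $|w|^2$, and fourth moment at most $C\Xi^4$. By the Paley–Zygmund inequality, its absolute value exceeds $c\Xi$ with probability at least $c$.

Put $a'=a/\sqrt{\log n}$. By (F4), the expected oscillation of $\hat F_1$ on $[\tau-2a',\tau+2a']$ is at most

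$$
C(1+|\beta|)a'+C|w|\sqrt{a'}=o(\Xi).
$$

If $|\hat q_1-\tau|\le a'$, then $\hat F_1$ crosses $\tau$ on this interval, so its oscillation is at least $|\hat F_1(\tau)-\tau|$. Consequently $P(|\hat q_1-\tau|>a')\ge c-o(1)$.

Finally, take $Y(0)=U$ or $Y(0)=2U$, with $U$ an independent uniform variable. By scale equivariance, the two errors of $\hat\Delta$ have the forms $\mathsf e_1-\mathsf e_0$ and $\mathsf e_1-2\mathsf e_0$, where $\mathsf e_1=\hat q_1-\tau$. If $|\mathsf e_1|>a'$, one of them exceeds $a'/3$ in absolute value. Since $a'/\{\delta_n(\log n)^A\}\to\infty$, the result follows. $\square$

### S.2.4 Proof of Theorem 2.3(1)

Take $h$ as in Theorem 2.1(1). Since $s>s_0$, we can choose $b$ satisfying (S.2). Use the cells, the operator $\mathcal T$ and the pilot of Section 2.2 with this $b$, always keeping the index structure.

We avoid selecting an index by fitting every pair of candidates. The use of pairs for unions of convex models comes from Cai and Low (2004) and Juditsky and Nemirovski (2020). To stabilize these fits we adapt the leverage reweighting of Cohen et al. (2015), using a fixed point of the kind studied by Maronna (1976).

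**Lemma S.3.** *Let $\varphi$ be a known function of one observation, with $|\varphi|\le C\mathbb 1_W(X)$. Using half the sample, one can estimate $\mathcal J=h^{-l}E\{\varphi\,p(X)\}$ with error $\lessapprox m^{-1/2}$, with probability at least $1-n^{-2}$.*

*Proof.* Divide this half into $L$ blocks. Each block consists of two samples of fixed size $n_2=\lfloor n/(5L)\rfloor$. Put $n'=n_2H^t$, $\vartheta=n'/\log^2n$ and $\lambda=b^{2s}/n$. Fix $B,B'\in\mathcal B$.

**(a) Reweighting.** For $r\in\{b,2b,\dots,1\}$, let $\Phi_r(\tilde x)$ list the monomials of degree below $s$ multiplied by the indicators of the $r$-cells of $B$ and of $B'$. Its dimension is at most $CN_r$. Minimize the coercive function

$$
\vartheta\int\log(1+\Phi_r^\top\Omega\Phi_r/\vartheta)\,d\mu+\lambda\operatorname{tr}\Omega-\log\det\Omega
$$

over positive definite $\Omega$. At a minimizer $\Omega_r$, the function $\varpi_r=(1+\Phi_r^\top\Omega_r\Phi_r/\vartheta)^{-1}$ satisfies

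$$
\Omega_r^{-1}=\int\varpi_r\Phi_r\Phi_r^\top d\mu+\lambda I,\qquad \varpi_r\Phi_r^\top\Omega_r\Phi_r=\vartheta(1-\varpi_r). \tag{S.16}
$$

Multiplying the first equation by $\Omega_r$ and taking traces gives $\vartheta\int(1-\varpi_r)d\mu\le CN_r$.

Let $E_r$ now be the set on which $r$ is the smallest scale with $\varpi_r\ge1/2$. Let $E_\infty$ be the remaining set. Markov's inequality at scale $r/2$ gives $\mu(E_r)\lessapprox N_r/\bar n$ for $r>b$. By (S.2) and (S.3),

$$
r^{2s}\mu(E_r)\lessapprox1/m\quad(b\le r\le1),\qquad \mu(E_\infty)\lessapprox1/m. \tag{S.17}
$$

**(b) The fit.** On the first sample of a block, let $\hat\beta_r$ minimize

$$
\frac1{n'}\sum_{\tilde X_i\in S}\varpi_r(\tilde X_i)\{D_i-\beta^\top\Phi_r(\tilde X_i)\}^2+\lambda|\beta|^2 .
$$

Put $\hat p=\sum_r\mathbb 1_{E_r}\hat\beta_r^\top\Phi_r$. On the second sample compute

$$
(n_2h^l)^{-1}\sum_i\varphi_i\,\mathcal T\hat p(\tilde X_i).
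$$

Suppose one of $B,B'$ is $B^*$. Let $\hat\Sigma_r$ be the penalized Gram matrix. By (S.16), the random summands of $\Omega_r^{1/2}\hat\Sigma_r\Omega_r^{1/2}$ have norm at most $\log^{-2}n$. Its deterministic part can be split into summands that small, and its mean is at least $c_0I$.

By (F1), with probability tending to one, $\hat\Sigma_r\succeq c\,\Omega_r^{-1}$ for all $r$, and $S$ contains at most $Cn'$ points of the first sample. Condition on such covariates, and let $\bar\beta_r$ be the conditional mean of $\hat\beta_r$.

**(c) Bias.** There is a vector $\beta_r$ with $\sup_S|p-\beta_r^\top\Phi_r|\le Cr^s$ and $|\beta_r|^2\le CN_r\le Cn$. Replace $D_i$ by $p(X_i)$ in the objective. Its value at $\beta_r$ is then at most $Cr^{2s}$, and its minimizer is $\bar\beta_r$. Thus

$$
(\bar\beta_r-\beta_r)^\top\hat\Sigma_r(\bar\beta_r-\beta_r)\le Cr^{2s},\qquad\text{so}\qquad \int\varpi_r(\bar\beta_r^\top\Phi_r-p)^2d\mu\le Cr^{2s}.
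$$

By (S.4), Cauchy–Schwarz and (S.17), the approximation error contributes an expected absolute error of at most

$$
C\Big\{b^s+\sum_rr^s\mu(E_r)^{1/2}+\mu(E_\infty)\Big\}\lessapprox m^{-1/2}.
$$

**(d) Noise.** The regression noise contributes $\sum_ru_r^\top(\hat\beta_r-\bar\beta_r)$, where

$$
u_r=(n_2h^l)^{-1}\sum_i\varphi_i\,\mathcal T(\mathbb 1_{E_r}\Phi_r)(\tilde X_i)
$$

is independent of $\hat\beta_r$. Since $\varpi_r\le1$, the covariance of $\hat\beta_r$ is at most $\hat\Sigma_r^{-1}/n'\preceq C\Omega_r/n'$.

By (S.4), $(\beta^\top Eu_r)^2\le C\beta^\top\Omega_r^{-1}\beta$ for every $\beta$. Together with (S.16), this gives $Eu_r^\top\Omega_ru_r\le C+CN_r/(n_2h^l)$. Each noise term therefore has second moment

$$
\lessapprox\frac1{\bar n}+\frac{N_r}{\bar n\,m}\le\frac2m .
$$

The sampling error of $(n_2h^l)^{-1}\sum_i\varphi_ip(X_i)$ also has second moment $\lessapprox1/m$.

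**(e) Aggregation.** By (c) and (d), one block has error at most some $\zeta\lessapprox m^{-1/2}$ with probability at least $0.9$. Let $\hat{\mathcal J}_{BB'}$ be the median over blocks. With probability at least $1-n^{-2}$, this median is within $\zeta$ of $\mathcal J$ for every pair containing $B^*$. On that event,

$$
\mathcal J-\zeta\le\min_B\hat{\mathcal J}_{BB^*}\le\min_B\max_{B'}\hat{\mathcal J}_{BB'}\le\max_{B'}\hat{\mathcal J}_{B^*B'}\le\mathcal J+\zeta .
$$

The middle quantity is the required estimator. $\square$

To finish, let $\mathbf r$ list the monomials of degree below $\gamma$ in $(X_1-x_{10})/h$, starting with the constant. Put

$$
\Sigma=h^{-l}E(\mathbb 1_W\mathbf r\mathbf r^\top),\qquad \Psi_j(y)=h^{-l}E\{\mathbb 1_W\mathbf r\,\mathbb 1(D=j,Y\le y)/p_j(X)\}.
$$

We have $\Sigma\succeq cI$, and the first coordinate of $\Sigma^{-1}\Psi_j(y)$ is $F_j(y\mid x_{10})+O(m^{-1/2})$. A sample mean estimates $\Sigma$ at rate $m^{-1/2}$.

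Compute the pilot on the other half of the data and condition on it. By (I) and (P), each coordinate of $\Psi_j(y)$ is the sum of an ordinary expectation, a functional covered by Lemma S.3, and $o(m^{-1/2})$. Estimate the ordinary expectation by a sample mean and apply Bernstein's inequality.

A union bound now gives estimates of $F_j(y\mid x_{10})$ with error $\lessapprox m^{-1/2}$, simultaneously on a grid of mesh $m^{-1/2}$ in $[0,2]$. By Assumption 4, the first grid point at which the estimate reaches $\tau$ is within $\lessapprox m^{-1/2}=\delta_n$ of $q_{j,\tau}$, with probability tending uniformly to one. $\square$

### S.2.5 Proof of Theorem 2.3(2)

We use two mixtures, following Robins et al. (2009). Keep $h,a,\chi$ and the ridge functions of Section S.2.3, with $\theta=0$. Take $b=(n\Lambda)^{-1/q}$, where $\Lambda$ is a large power of $\log n$, and take $\eta=cb^s$. Since $s<s_0$, we have $a/\eta\to0$.

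For independent signs $\lambda_\nu$, put

$$
\Phi=\sum_\nu\lambda_\nu\phi_{0\nu},\qquad p=\frac{1+\eta\Phi}2,\qquad g_\pm=\pm\frac{a\chi}{\eta\bar\kappa}(\eta\Phi^2-\Phi).
$$

Use $g_\pm$ in (S.15), and let $Y(0)$ be uniform on $[0,1]$. By (S.9), $E(g_\pm\mid X_1)=\pm a\chi$. Both priors are thus supported on $\mathcal P$. The value of $\Delta$ is constant under each, and the two values differ by at least $ca$.

Take as reference the law with $p=1/2$ and uniform outcomes. On the support of $\phi_{0\nu}$, one observation has relative density $1+\lambda_\nu(u_\n\!\,\pm u'_\nu)$, that is,

$$
1+\lambda_\nu(u_\nu\pm u'_\nu),
$$

where

$$
u_\nu=\eta(2D-1)\phi_{0\nu},\qquad u'_\nu=-\frac{a\chi}{\eta\bar\kappa}\,D\,\phi_{0\nu}(1-\eta^2\phi_{0\nu}^2)\operatorname{sgn}(1/2-Y).
$$

Under the reference law, these functions are centered and orthogonal. Outside the supports, the two hypotheses agree.

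Give the statistician a Poisson sample of mean size $2n$, which contains $n$ observations with probability tending to one. The supports then contribute independently. Let $N$ be the count in one support and $\mathcal L_\pm$ its two mixture likelihood ratios. Put $\mathsf a_\nu=2nEu_\nu^2$ and $\mathsf b_\nu=2nE(u'_\nu)^2$, with expectations under the reference law.

We have $\mathcal L_+\ge2^{-N}$ and $EN\le1$. The Poisson product formula gives

$$
E\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_+}\le E\{2^N(\mathcal L_+-\mathcal L_-)^2\}=4e^{EN}\sinh(2\mathsf a_\nu)\sinh(2\mathsf b_\nu)\le C\mathsf a_\nu\mathsf b_\nu .
$$

Here $\mathsf a_\nu\le2\eta^2/\Lambda$ and $\sum_\nu\mathsf b_\nu\le Cma^2/\eta^2$. The squared Hellinger distance between the mixtures is therefore at most $Cma^2/\Lambda\to0$.

Under at least one of the priors, any estimator has error at least $ca/2$ with probability at least $1/2-o(1)$. Since $a=\delta_n(\log n)^{A+1}$, the proof is complete. $\square$
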